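# Spectral Clustering at Every Bandwidth via Closest Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of $n$ points starts from an $n\times n$ kernel matrix, which depends on a bandwidth that is rarely known in advance. We show that this matrix never has to be formed. A recursion that splits the points into random halves selects a nearly linear number of weighted pairs. These pairs give a $(1\pm\varepsilon)$ spectral sparsifier simultaneously for every bandwidth and every nonincreasing kernel.

For fixed dimension and accuracy, the cost is that of finding a bichromatic closest pair, up to logarithmic factors. It is therefore nearly linear in the plane, $\tilde O(n^{4/3})$ in three dimensions, and subquadratic in every fixed dimension. In an arbitrary space, the cost is that of a batch of nearest neighbor queries. We prove converses to both reductions for Euclidean data. In particular, two-way Gaussian spectral clustering in fixed dimension is computationally equivalent to bichromatic closest pair.

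## 1 Introduction

Place three tight groups of points along a line, leave gaps of length $10$ and $10.1$ between them, and ask for two clusters. Under the Gaussian kernel of bandwidth one, the similarities across the gaps are about $e^{-100}$ and $e^{-102}$. These two numbers decide the normalized cut. They disappear if we keep only a few nearest neighbors of each point, or if we discard small kernel entries. At a large bandwidth the situation is the opposite: no single pair matters much, but quadratically many pairs matter together.

A faithful replacement for the kernel matrix has to handle both situations. It should also handle them at the same time, since the bandwidth is usually chosen by trying many values.

Gittens, Kambadur and Boutsidis [10] showed that randomized subspace iteration can replace the cubic eigenvector computation in spectral clustering. Their algorithm still builds and multiplies the full kernel matrix, so it needs quadratic time for each bandwidth. Later work obtained spectral sparsifiers faster when the kernel varies slowly or has no small entries [2, 4, 23]. Neither condition holds for a narrow Gaussian, or for the graph that joins all points within a given radius.

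We remove these conditions. Our algorithm never evaluates the kernel, and its single output serves all kernels. Its only geometric operation is a search for closest pairs or nearest neighbors within subsets of the data. We also prove that any algorithm for the problem must be able to perform these searches.

## 2 Spectral clustering: the kernel graph point of view

Let $V=\{1,\dots,n\}$, and give each unordered pair $e=\{u,v\}$ a length $\ell(e)\ge0$. For points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, the length is $\|\mathbf x_u-\mathbf x_v\|$. In general we do not assume the triangle inequality. Write $\mathbf L_e$ for the matrix of the quadratic form $(y_u-y_v)^2$.

**Definition 1 (Kernel graph).** A *kernel* is a nonincreasing function $f:[0,\infty)\to[0,\infty)$. Its graph has weights $\mathbf W_{uv}=f(\ell(u,v))$ for $u\ne v$, and $\mathbf W_{uu}=0$. With $\mathbf D$ the diagonal matrix of degrees, its Laplacian is
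$$\mathbf L_f=\mathbf D-\mathbf W=\sum_e f(\ell(e))\,\mathbf L_e .$$

The Gaussian kernel of bandwidth $\sigma$ is $f(t)=e^{-t^2/\sigma}$. The normalized cut [24] of a partition $A_1,\dots,A_k$ is $\sum_i \mathrm{cut}(A_i)/\mathrm{vol}(A_i)$. Here $\mathrm{cut}(A)$ is the weight leaving $A$, and $\mathrm{vol}(A)$ is the sum of the degrees in $A$.

**Definition 2 (Sketch).** Given multipliers $a_e\ge0$, put $\tilde{\mathbf L}_f=\sum_e a_ef(\ell(e))\mathbf L_e$. For $c\ge1$, let $f_c(t)=f(t/c)$. The multipliers form an *$(\varepsilon,c)$-sketch* if
$$-\varepsilon\,\mathbf L_{f_c}\preceq\tilde{\mathbf L}_f-\mathbf L_f\preceq\varepsilon\,\mathbf L_{f_c}\qquad\text{for every kernel } f .$$
An *$\varepsilon$-sketch* is an $(\varepsilon,1)$-sketch. The *size* of a sketch is its number of nonzero multipliers.

Thus an $\varepsilon$-sketch satisfies $(1-\varepsilon)\mathbf L_f\preceq\tilde{\mathbf L}_f\preceq(1+\varepsilon)\mathbf L_f$ for all $f$. Cuts and degrees are values of the Laplacian quadratic form. Hence the sketch preserves the normalized cut of every partition, at every bandwidth, within a factor $(1+\varepsilon)/(1-\varepsilon)$.

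### 2.1 The exact algorithm

We compare with the procedure used in [10], a version of that of Ng, Jordan and Weiss [21]. It assumes that all degrees are positive.

**Exact Spectral Clustering:**

1. Form $\mathbf W$ and $\mathbf D$ for the chosen kernel.
2. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal L=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. Collect orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$ in $\mathbf Y\in\mathbb R^{n\times k}$.
3. Run $k$-means on the rows of $\mathbf Y$.

## 3 Main result

Our algorithm reaches the data through one subroutine, which builds a weak kind of spanner.

**Definition 3 (Linker).** An *$(h,c)$-linker* is a randomized procedure that receives $S\subseteq V$ and returns a set of pairs in $S$, with the following guarantee. For each fixed pair $e\subseteq S$, with probability at least $1/2$, the output contains a path between the ends of $e$ with at most $h$ edges, each of length at most $c\,\ell(e)$.

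Fix $\varepsilon\in(0,1)$, and set
$$\nu=\lceil\log_2n\rceil,\qquad q=\lceil10\log_2n\rceil+1,\qquad \Lambda=8\nu(\nu+1)q^2h^2,\qquad r=\lceil60\Lambda\varepsilon^{-2}\ln n\rceil .$$
If $r>n$, we return $a_e=1$ for all pairs. Otherwise we proceed as follows.

**Sketching by Random Halving:**

1. Give each point $\nu$ independent random bits. For $0\le j\le\nu$, a *group of depth $j$* is a maximal set of points that share their first $j$ bits.
2. For each group $S$ of depth $j<\nu$, do the following $6q^2$ times: color $S$ uniformly at random with $q$ colors, and run the linker on each color class. Let $F_j(S)$ be the union of the outputs.
3. For each group $S$ of depth $\nu$, let $F_\nu(S)$ contain all pairs in $S$.
4. Set $X_e=2^j$, where $j$ is the smallest depth at which $e$ was produced. Set $X_e=0$ if $e$ was never produced.
5. Repeat steps 1–4 independently $r$ times, and let $a_e$ be the average of the values $X_e$.

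### 3.1 Running time

The algorithm performs $6q^2\nu r=O(h^2\varepsilon^{-2}\log^8n)$ rounds, each of which runs the linker on disjoint subsets of $V$. Step 3 adds at most $n/2$ pairs per repetition in expectation. The case $r>n$ costs $O(nr)$.

We build linkers from two standard searches.

- **Bichromatic closest pair.** Given $n$ points colored red or blue, find a closest red–blue pair. Its cost is $T_{\rm CP}(n)$.
- **Batch nearest neighbors.** Given two sets of at most $n$ points each, find for every point of the first set a nearest point of the second. Its cost is $T_{\rm NN}(n)$.

As usual, we assume that a time bound $T(n)$ covers reading the input and evaluating $n$ lengths, and that $T(n)/n$ is nondecreasing. Euclidean points have $b$-bit integer coordinates and may coincide. The notation $\tilde O$ hides powers of $\log n$, $\log d$ and $b$. Arithmetic operations and kernel evaluations have unit cost. Times and sizes are bounded in expectation.

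### 3.2 Approximation bound

Our main theorem, proved in Section 6, holds for arbitrary lengths.

**Theorem 4.** *With any $(h,c)$-linker, Sketching by Random Halving returns an $(\varepsilon,c)$-sketch with probability at least $1-1/n$.*

Section 7 supplies three linkers, with the following consequences.

**Theorem 5.** *Each of the following can be computed with success probability at least $1-1/n$.*

*(a) For points in $\mathbb R^d$: an $\varepsilon$-sketch of size $2^{O(d)}\tilde O(n/\varepsilon^2)$, in time $2^{O(d)}\tilde O(T_{\rm CP}(n)/\varepsilon^2)$.*

*(b) For arbitrary lengths: an $\varepsilon$-sketch of size $\tilde O(n/\varepsilon^2)$, in time $\tilde O(T_{\rm NN}(n)/\varepsilon^2)$.*

*(c) For points in $\mathbb R^d$ and fixed $c>\sqrt2$: an $(\varepsilon,c)$-sketch, in time $\tilde O(d\,n^{1+2/c^2+o(1)}/\varepsilon^2)$.*

For the Gaussian kernel, the error in (c) is measured against bandwidth $c^2\sigma$. Planar Voronoi diagrams and the closest pair algorithms of [1] turn (a) into explicit bounds.

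| Dimension | Time for one $\varepsilon$-sketch, valid for all kernels |
|---|---|
| $d\le2$ | $\tilde O(n/\varepsilon^2)$ |
| $d=3$ | $\tilde O(n^{4/3}/\varepsilon^2)$ |
| fixed $d\ge4$ | $\tilde O(n^{2-2/(\lceil d/2\rceil+1)+\delta}/\varepsilon^2)$, for any fixed $\delta>0$ |

Once the sketch is available, each further bandwidth costs time nearly linear in $n$. The kernel and $k$ may be chosen after inspecting the sketch.

**Corollary 6.** *Let $\varepsilon,g\in(0,1)$ and $\eta=\varepsilon g/C$, for a sufficiently large absolute constant $C$. Suppose an $\eta$-sketch of size $\tilde O(n/\eta^2)$ is given. Take any kernel with positive degrees, and any $k$ with $\lambda_{k+1}>0$ and $\lambda_k\le(1-g)\lambda_{k+1}$. In time*
$$\tilde O\!\left(\frac{nk}{\varepsilon^2g^3}+nk^2\right)$$
*one can compute $\tilde{\mathbf Y}\in\mathbb R^{n\times k}$ with orthonormal columns such that, with probability $1-O(1/n)$, some orthogonal $\mathbf Q$ satisfies*
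$$\|\mathbf Y-\tilde{\mathbf Y}\mathbf Q\|_2\le\varepsilon .$$
*Here $\tilde O$ also hides powers of $\log\log(nU)$, where $U$ is the ratio of the largest weight to the smallest positive weight.*

This is the accuracy guarantee of [10, Theorem 3]. The gap $g$ is relative, so the corollary applies even when $\lambda_{k+1}$ is exponentially small. For the Gaussian kernel, the time depends only polylogarithmically on $1/\sigma$.

The searches in Theorem 5 cannot be avoided, even for one Gaussian bandwidth.

**Theorem 7.** *Let $T(n)$ bound the time of an algorithm that receives $n$ points and a Gaussian bandwidth, and succeeds with probability at least $2/3$.*

*(a) Suppose that in dimension $d$ it performs one of these tasks:*

- *find a bipartition whose normalized cut is within a factor $2^n$ of the optimum;*
- *for $k=2$, under the promise $\lambda_2\le\lambda_3/2$, find $\tilde{\mathbf Y}$ with $\|\mathbf Y-\tilde{\mathbf Y}\mathbf Q\|_2\le1/20$ for some orthogonal $\mathbf Q$.*

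*Then bichromatic closest pair in dimension $d$ can be solved in time $2^{O(d)}\tilde O(T(2n+2))$.*

*(b) Suppose that in dimension $d+O(\log n)$ it finds a Laplacian $\mathbf L'$ with $\frac12\mathbf L_f\preceq\mathbf L'\preceq\frac32\mathbf L_f$. Then batch nearest neighbors in dimension $d$ can be solved in time $\tilde O(T(2n))$.*

*Both reductions use numbers with $O(b+\log nd)$ bits.*

At fixed accuracy, these results identify the complexity of the problem in two regimes.

- In fixed dimension, four tasks have the same complexity up to logarithmic factors: bichromatic closest pair, sketching for all kernels, sparsifying one Gaussian graph, and computing the two-way Gaussian embedding under a constant relative gap.
- For $d=\Omega(\log n)$, sketching and Gaussian sparsification are equivalent to batch nearest neighbors, up to logarithmic factors and a constant factor in the dimension.

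## 4 Related work

**Spectral clustering by the power method.** The algorithm of [10] uses $k$ Gaussian starting vectors. Macgregor [17] needs only $O(\log k)$ vectors on well-clustered graphs. Both take the graph as given. We use the iteration of [10] in the last step of Corollary 6.

**The Alman–Chu–Schild–Song results [2].** This is the closest earlier work. In low dimension, it sparsifies a kernel graph in time $n^{1+o(1)}L^{O(d)}$, up to logarithmic and accuracy factors, where $L$ is a multiplicative smoothness parameter of the kernel. For Gaussians, $L$ is unbounded as $\sigma\to0$, and threshold kernels have no such parameter. For nonsmooth kernels, [2] proves conditional hardness in dimension $2^{O(\log^*n)}$, using closest pair problems. Theorem 5(a) treats the fixed dimensions left between these results. Theorem 7 follows the same line of hardness, and its part (a) applies to the clustering itself. Quanrud [23] also sparsifies metrics and smooth kernels.

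**Kernel density estimation.** Bakshi et al. [4] compute a spectral sparsifier in time that grows polynomially with the inverse of the smallest kernel entry. Macgregor and Sun [18] use density estimation to build a sparse graph that preserves cluster structure, in nearly linear time in fixed dimension. That guarantee is weaker than spectral approximation. Both constructions concern one bandwidth. Gupta et al. [11] evaluate softmax sums at any temperature in subquadratic time in fixed dimension, but do not construct a sparsifier.

We know of no earlier subquadratic construction of a Gaussian spectral sparsifier that is valid for arbitrary $\sigma$, even in the plane. For a single threshold kernel in the plane, the biclique decomposition of [14] leads to time $\tilde O(n^{4/3})$.

**Sparsifiers from spanners.** Sampling by effective resistance is due to Spielman and Srivastava [25]. Kapralov and Panigrahy [13], and Koutis and Xu [15], obtain sparsifiers from spanners of random *edge* sets. A geometric search works on subsets of the *points*, so we sample vertices, as Chen, Khanna and Li [5] do for linear sketches.

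The existence of small sketches already follows from online row sampling [7], applied to all pairs in order of length. That construction takes quadratic time. Our contribution is to find a sketch without examining all pairs.

**Other ingredients.** Step 2 adapts the fault-tolerant spanners of Dinitz and Krauthgamer [9]. Step 4 uses conditional inverse probabilities, in the spirit of Cohen [6]. Keeping monochromatic pairs is the sampling scheme of Pagh and Tsourakakis [22]. Our linkers use separated cells as in [1], the exponential shifts of Miller, Peng and Xu [19], and the hashing spanners of Har-Peled, Indyk and Sidiropoulos [12].

## 5 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the positive semidefinite (PSD) order, and $\mathbf A^{+/2}$ for the square root of the pseudoinverse. The Laplacian of the threshold graph at radius $t$ is
$$\mathbf L(t)=\sum_{\ell(e)\le t}\mathbf L_e .$$
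If a path $\pi$ with at most $h$ edges joins the ends of $e$, then Cauchy–Schwarz gives
$$\mathbf L_e\preceq h\sum_{e'\in\pi}\mathbf L_{e'}.\tag{1}$$

**Lemma 8.** *Suppose all weights are at most $1$ and all degrees are positive. If $V$ can be partitioned into $j<n$ parts, each connected by edges of weight at least $w$, then $\lambda_{j+1}\ge w/n^3$.*

*Proof.* Let $\mathbf y$ have degree-weighted mean zero on each part, with $\mathbf y^T\mathbf D\mathbf y=1$. The total degree is at most $n^2$, so some $|y_u|\ge1/n$. The part of $u$ contains a vertex where $\mathbf y$ has the opposite sign. Applying (1) to a path between the two gives $\mathbf y^T(\mathbf D-\mathbf W)\mathbf y\ge w/n^3$. The claim follows from the Courant–Fischer theorem. ∎

### 5.1 Random matrix theory

We use the following forms of the matrix Chernoff and Bernstein inequalities [26]. All matrices are $n\times n$.

**Lemma 9.** *Let $\mathbf Z_i$ be independent random PSD matrices with $\|\mathbf Z_i\|\le R$ and $\sum_i\mathbb E\mathbf Z_i\preceq\mathbf I$. For $y\ge \mathrm e$,*
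$$\mathbb P\Big\{\Big\|\sum_i\mathbf Z_i\Big\|\ge y\Big\}\le n(\mathrm e/y)^{y/R}.$$
*In particular, if $R\ge1$, the norm exceeds $2qR$ with probability at most $n2^{-2q}\le n^{-19}$.*

**Lemma 10.** *Let $\mathbf Z$ be a random matrix with $\mathbf 0\preceq\mathbf Z\preceq\Lambda\mathbf I$ and $\mathbb E\mathbf Z\preceq\mathbf I$. For $\varepsilon\le1$, the average of $r$ independent copies differs from $\mathbb E\mathbf Z$ by more than $\varepsilon/2$ in norm with probability at most $2n\exp(-r\varepsilon^2/(10\Lambda))$.*

## 6 Proof of Theorem 4

We may assume $r\le n$. We first study one execution of steps 1–4. For the analysis, draw $F_j(S)$ in advance for every depth $j$ and every subset $S$, independently of each other and of the bits. The algorithm reads only the outcomes that it needs.

For each pair $e=\{u,v\}$ with $u<v$, define
$$S_j(e)=\{v\}\cup\{w\ne v: w\text{ and }u\text{ share their first }j\text{ bits}\},$$
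$$J_e=\min\{j: e\in F_j(S_j(e))\}.$$
Step 3 ensures that $J_e\le\nu$. Note that $J_e$ does not depend on the bits of $v$.

**Lemma 11.** *We have $X_e=2^{J_e}$ if $u$ and $v$ share their first $J_e$ bits, and $X_e=0$ otherwise. Consequently $\mathbb EX_e=1$.*

*Proof.* At each depth $j$ where $u$ and $v$ lie in the same group, that group is $S_j(e)$. At the other depths, $e$ cannot be produced. This proves the formula. Conditional on everything except the bits of $v$, the required agreement has probability $2^{-J_e}$. ∎

So the estimate is unbiased whatever the linker does. The guarantee of the linker is needed to stop an important pair from receiving a large multiplier.

**Lemma 12.** *For each pair $e$ there is a deterministic integer $j_e\ge0$ such that*
$$2^{j_e}\mathbf L_e\preceq2h^2\,\mathbf L(c\,\ell(e))\qquad\text{and}\qquad\mathbb P\{J_e>j_e\}\le2n^{-10}.$$

*Proof.* Call a path between the ends of $e$ a *detour* if it has between $2$ and $h$ edges, each of length at most $c\,\ell(e)$. Fix a maximal family of internally vertex-disjoint detours. Let $\kappa$ be its size and $Z$ its set of internal vertices. Then $|Z|\le h\kappa$, and by maximality every detour meets $Z$.

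These $\kappa$ detours and the pair $e$ itself are edge-disjoint. Summing (1) over them gives
$$(1+\kappa)\mathbf L_e\preceq h\,\mathbf L(c\,\ell(e)).$$
Let $j_e$ be the least $j\ge0$ with $2^j\ge h\kappa$. Then $2^{j_e}\le2h(1+\kappa)$, which proves the first claim.

The second claim is immediate if $j_e\ge\nu$. Otherwise put $S=S_{j_e}(e)$. Each vertex of $Z$ belongs to $S$ independently with probability $2^{-j_e}$. Hence
$$\mathbb P\{|Z\cap S|\ge q\}\le\binom{|Z|}{q}2^{-j_eq}\le\frac1{q!}\le n^{-10}.$$

Condition on $S$, with $|Z\cap S|\le q-1$. A random coloring puts both ends of $e$ in a class that avoids $Z$ with probability at least $q^{-1}(1-1/q)^{q-1}\ge1/(3q)$. Such a class contains no detour. If the linker meets its guarantee for $e$ on that class, it must therefore return $e$ itself.

Each coloring thus produces $e$ with probability at least $1/(6q)$. All $6q^2$ colorings fail with probability at most $\exp(-q)\le n^{-10}$. ∎

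Different pairs survive the halving in a highly dependent way. At any positive depth, the surviving pairs form disjoint cliques, so we cannot expect a spectral lower bound from that depth. An upper bound does hold, and it is all we need.

**Lemma 13.** *Let $0\le j\le\nu$ and $\rho\ge1$. Let $\mathbf A_e$ be fixed PSD matrices with $\sum_e\mathbf A_e\preceq\mathbf I$ and $2^j\|\mathbf A_e\|\le\rho$. Give each vertex $v$ an independent uniform label $\chi(v)\in\{0,1\}^j$. With probability at least $1-3n^{-16}$,*
$$2^j\sum_{\{u,v\}:\ \chi(u)=\chi(v)}\mathbf A_{uv}\preceq4\nu q^2\rho\,\mathbf I .$$

*Proof.* Name the vertices by distinct fixed strings of $\nu$ binary digits. Each digit defines a bipartition $V=V_0\cup V_1$, and every pair crosses at least one of these bipartitions. It suffices to bound the contribution of the pairs crossing each one by $4q^2\rho\,\mathbf I$.

Fix a bipartition and expose the labels on $V_1$. For $u\in V_0$ and a label $\alpha$, put
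$$\mathbf M_{u,\alpha}=2^j\sum_{v\in V_1:\ \chi(v)=\alpha}\mathbf A_{uv}.$$
This is a sum of independent PSD matrices of norm at most $\rho$, and its mean is at most $\mathbf I$. There are at most $2n^2$ choices of $(u,\alpha)$. By Lemma 9, all these matrices have norm at most $2q\rho$, except with probability $2n^{-17}$.

Condition on such labels, and expose those on $V_0$. The contribution to be bounded is $\sum_{u\in V_0}\mathbf M_{u,\chi(u)}$. Its summands are independent, and its conditional mean is
$$\sum_{u\in V_0}\sum_{v\in V_1}\mathbf A_{uv}\preceq\mathbf I .$$
Lemma 9 with $R=2q\rho$ bounds its norm by $4q^2\rho$, except with probability $n^{-19}$. A union bound over the $\nu\le n$ bipartitions finishes the proof. ∎

We now combine the three lemmas.

**One threshold.** Fix $t$, and for $\ell(e)\le t$ put
$$\mathbf A_e=\mathbf L(ct)^{+/2}\,\mathbf L_e\,\mathbf L(ct)^{+/2},\qquad \mathbf X=\sum_{\ell(e)\le t}X_e\mathbf A_e .$$
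Lemma 11 gives $\mathbb E\mathbf X=\sum_{\ell(e)\le t}\mathbf A_e\preceq\mathbf I$. Lemma 12 gives $2^j\|\mathbf A_e\|\le2h^2$ whenever $j\le j_e$.

Except with probability $n^{-8}$, all pairs satisfy $J_e\le j_e$. In that event,
$$\mathbf X\preceq\sum_{j=0}^{\nu}2^j\sum_{\substack{\ell(e)\le t,\ j_e\ge j\\ e\text{ inside a group of depth }j}}\mathbf A_e .$$
Apply Lemma 13 at each depth, with $\rho=2h^2$ and with the first $j$ bits as labels. It follows that $\mathbf X\preceq\Lambda\mathbf I$, except with probability $2n^{-8}$.

Let $\mathbf Z=\mathbf X$ when this bound holds, and $\mathbf Z=\mathbf 0$ otherwise. Since $X_e\le2n$ always, we have
$$\|\mathbb E\mathbf Z-\mathbb E\mathbf X\|\le4n^{-7}\le\varepsilon/2 ,$$
where the last inequality uses $r\le n$. The $r$ copies of $\mathbf Z$ agree with those of $\mathbf X$, except with probability $2n^{-7}$. By Lemma 10, their average is within $\varepsilon/2$ of $\mathbb E\mathbf Z$, except with probability $2n^{-5}$.

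Every $\mathbf L_e$ involved has its range inside that of $\mathbf L(ct)$, so we may undo the conjugation. With probability at least $1-4n^{-5}$,
$$-\varepsilon\,\mathbf L(ct)\preceq\sum_{\ell(e)\le t}(a_e-1)\mathbf L_e\preceq\varepsilon\,\mathbf L(ct).\tag{2}$$

**All kernels.** There are fewer than $n^2/2$ distinct lengths. With probability at least $1-1/n$, inequality (2) holds for every $t$ that is a length. Assume this event, and let $f$ be any kernel.

For $y\ge0$, the set $\{e:f(\ell(e))>y\}$ is either empty or equal to $\{e:\ell(e)\le t\}$ for some length $t$ with $f(t)>y$. In the second case, $\ell(e)\le ct$ implies $f_c(\ell(e))>y$. In both cases,
$$\pm\sum_{f(\ell(e))>y}(a_e-1)\mathbf L_e\preceq\varepsilon\sum_{f_c(\ell(e))>y}\mathbf L_e .$$
Integrating over $y\in[0,\infty)$ gives $\pm(\tilde{\mathbf L}_f-\mathbf L_f)\preceq\varepsilon\mathbf L_{f_c}$. ∎

## 7 Analysis of the linkers

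Theorem 5 follows from Theorem 4, the count in Section 3.1, and the three lemmas below. If a search routine is randomized, we repeat it $O(\log n)$ times and keep the closest answers. We may then assume that the searches needed for a given pair are all correct with probability at least $0.99$.

**Lemma 14.** *In $\mathbb R^d$ there is a $(5,1)$-linker that returns $2^{O(d)}\tilde O(|S|)$ pairs in time $2^{O(d)}\tilde O(T_{\rm CP}(|S|))$.*

*Proof.* Join each set of coincident points by a star. For $i=0,\dots,b+\lceil\log_2d\rceil$, lay down a grid of side $2^i/\lceil\sqrt d\rceil$. Its cells have diameter at most $2^i$. Add a star on the points of each occupied cell. For every two occupied cells within distance $2^{i+1}$, add a closest pair between them.

The cells within this distance of a given cell lie in a ball of radius $2^{i+2}$. A volume comparison shows that there are $2^{O(d)}$ of them. The closest pair instances at each scale therefore have total size $2^{O(d)}|S|$, which gives the stated costs.

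Pairs of length zero are served by the first stars. Suppose that $2^i\le\ell(u,v)<2^{i+1}$. If $u$ and $v$ share a cell at scale $i$, use its star. Otherwise use the two stars and the closest pair between the two cells. This takes at most five edges, none longer than $\ell(u,v)$. ∎

The next construction uses no geometry.

**Lemma 15.** *For arbitrary lengths there is an $(O(\log n),1)$-linker that returns $O(|S|\log n)$ pairs in time $\tilde O(T_{\rm NN}(|S|))$.*

*Proof.* Draw independent exponential variables $E_w$ of rate $1/10$, and put $\delta_w=\lfloor E_w\rfloor$. Let $H=\lceil10\ln(5n)\rceil$. If some $\delta_w>H$, return the empty set. This has probability at most $1/5$.

Let $\mathrm{dist}_t$ be hop distance in the threshold graph on $S$ at radius $t$. Define
$$m_t(v)=\max_{w\in S}\big(\delta_w-\mathrm{dist}_t(w,v)\big),\qquad t_i(v)=\min\{t\ge0:m_t(v)\ge i\},$$
with $\min\emptyset=\infty$. Then $t_{H+1}=\infty$, and $t_i(v)=0$ if $\delta_v\ge i$. If $\delta_v<i$, looking at the first step of a path from $v$ gives
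$$t_i(v)=\min_{w\in S}\max\{\ell(v,w),\,t_{i+1}(w)\},\tag{3}$$
where $\ell(v,v)=0$. Compute these values for $i=H,\dots,0$. Whenever (3) applies and is finite, record a minimizer $p_i(v)$, and output $\{v,p_i(v)\}$ if its ends differ.

*Correctness.* Fix a pair $\{u,v\}$, and let $t=\ell(u,v)$ and $i=m_t(u)$. Starting from $u$, follow the pointers $p_i,p_{i+1},\dots$ until, after $s$ steps, the current vertex $z$ has $\delta_z\ge i+s$. This takes at most $H$ steps, all of length at most $t$. The vertex $z$ attains the maximum in $m_t(u)$. The same construction from $v$ reaches a maximizer for $m_t(v)$.

Hop distances to $u$ and to $v$ differ by at most one. So if the maximizer for $u$ leads every other vertex by at least $3$, it is also the unique maximizer for $v$. The two walks then meet, and they contain a path with at most $2H$ edges.

To estimate this event, consider the numbers $E_w-\mathrm{dist}_t(w,u)$ on the component of $u$. For every real $x$,
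$$\mathbb P\{E_w\ge x+3\}\ge \exp(-0.3)\,\mathbb P\{E_w\ge x\}.$$
Condition on the other variables and sum over $w$. The largest number leads by at least $3$ with probability at least $\exp(-0.3)>0.74$. Rounding down preserves this lead. The linker therefore succeeds with probability at least $0.74-0.2-0.01>1/2$.

*Cost.* To evaluate (3) for all $v$, sort $S$ by $t_{i+1}$ and build a balanced binary tree on this order. Each query $v$ descends from the root. At a node, let $\theta$ be the largest value of $t_{i+1}$ in the left half. Find a nearest neighbor $w$ of $v$ in that half, and record it as a candidate.

- If $\ell(v,w)\ge\theta$, then $w$ minimizes (3) over the left half. Continue to the right.
- Otherwise $w$ has value at most $\theta$, which no point in the right half improves. Continue to the left.

Record the final leaf too, and take the best candidate. At each level, both the queries and the data are partitioned among the nodes. One level therefore costs $\tilde O(T_{\rm NN}(|S|))$. ∎

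**Lemma 16.** *In $\mathbb R^d$, for fixed $c>\sqrt2$, there is a $(2,c)$-linker with running time $\tilde O(d\,|S|\,n^{2/c^2+o(1)})$.*

*Proof.* Join coincident points by stars. Put $\beta=1+1/\nu$. For each scale $t$, concatenating the hash functions of Andoni and Indyk [3] gives a random hash with these properties:

- It can be evaluated in time $dn^{o(1)}$.
- Points within distance $t$ collide with probability at least $p=n^{-2/c^2-o(1)}$.
- Points farther apart than $ct/\beta$ collide with probability at most $n^{-2}$.

For each of the $\tilde O(1)$ relevant scales $t=\beta^i$, draw $\lceil2/p\rceil$ hashes and add a star on every bucket.

Fix $e=\{u,v\}$ and a scale with $\ell(e)\le t\le\beta\ell(e)$. For large $n$, with probability at least $p-2/n\ge p/2$, the two ends share a bucket whose points are all within $c\,\ell(e)$ of both. Its star gives the required path. Some hash succeeds with probability greater than $1/2$. ∎

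### 7.1 Proof of Corollary 6

We use four known results.

1. For a connected weighted graph with $m$ edges, the solver of [16], followed by a fixed number of refinement steps, gives with high probability a symmetric linear operator within a factor $1\pm\eta$ of the Laplacian pseudoinverse. Constructing or applying it takes $\tilde O(m\log(1/\eta))$ arithmetic operations, regardless of the weights.
2. For a PSD matrix of norm $O(1)$, randomized subspace iteration estimates the $(k+1)$st largest eigenvalue to any fixed additive accuracy, with probability $0.99$. It uses $\tilde O(k)$ matrix–vector products and $\tilde O(nk^2)$ further time [20, Theorem 1].
3. Suppose the $k$th and $(k+1)$st largest eigenvalues of a symmetric matrix $\mathbf M$ differ by $\Delta$, and $\|\mathbf M'-\mathbf M\|\le\Delta/4$. Then the top-$k$ projectors of $\mathbf M$ and $\mathbf M'$ differ by at most $2\|\mathbf M'-\mathbf M\|/\Delta$ [8].
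4. Suppose a matrix has singular values with $s_k/s_{k+1}\ge1+\Omega(g)$. Then $O(g^{-1}\log(n/\varepsilon))$ steps of subspace iteration, from $k$ Gaussian vectors, approximate its top-$k$ projector within $\varepsilon/4$, with probability $1-O(1/n)$ [10, Corollary 8].

We may assume $\eta\ge n^{-2}$, since otherwise the time bound allows a dense eigenvector computation.

Let $\mathbf D'$ be the diagonal of $\tilde{\mathbf L}_f$. Then $\mathbf D'$ is within a factor $1\pm\eta$ of $\mathbf D$. For every $\gamma>0$, it follows that $\tilde{\mathbf L}_f+\gamma\mathbf D'$ is within the same factor of $\mathbf L_f+\gamma\mathbf D$.

Add a ground vertex, joined to each $u$ with weight $\gamma\mathbf D'_{uu}$. Result 1 then provides a symmetric operator $\mathbf Z_\gamma$ within a factor $1\pm O(\eta)$ of $(\mathbf L_f+\gamma\mathbf D)^{-1}$. Put
$$\mathbf M_\gamma=\gamma\mathbf D^{1/2}(\mathbf L_f+\gamma\mathbf D)^{-1}\mathbf D^{1/2}=(\mathbf I+\mathcal L/\gamma)^{-1},\qquad \mathbf M'_\gamma=\gamma\mathbf D'^{1/2}\mathbf Z_\gamma\mathbf D'^{1/2}.$$
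Since $\|\mathbf M_\gamma\|\le1$, we have $\|\mathbf M'_\gamma-\mathbf M_\gamma\|=O(\eta)$. The eigenvalues of $\mathbf M_\gamma$ are $\mu_i=\gamma/(\gamma+\lambda_i)$, and the columns of $\mathbf Y$ are its top $k$ eigenvectors.

We next choose $\gamma$. Lemma 8, applied to the connected components after scaling the weights, gives $1/(n^3U)\le\lambda_{k+1}\le2$. Perform a binary search over the powers of two in $[1/(2n^3U),\,4]$. At each step, estimate $\mu_{k+1}$ within $0.05$, using the median of repeated applications of result 2 to $\mathbf M'_\gamma$. Increase $\gamma$ if the estimate is below $1/4$, decrease it if the estimate is above $3/4$, and stop otherwise.

Some candidate has $\mu_{k+1}\in[1/3,2/3]$, and it is never discarded. The search therefore stops after $O(\log\log(nU))$ steps, with $\mu_{k+1}\in[0.2,0.8]$. For this $\gamma$,
$$\mu_k-\mu_{k+1}=\frac{\gamma(\lambda_{k+1}-\lambda_k)}{(\gamma+\lambda_k)(\gamma+\lambda_{k+1})}\ge g\,\mu_{k+1}(1-\mu_{k+1})\ge0.16\,g .$$

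For large $C$, result 3 puts the top-$k$ projector of $\mathbf M'_\gamma$ within $\varepsilon/4$ of $\mathbf Y\mathbf Y^T$. Result 4, applied to $\mathbf M'_\gamma$, then gives $\tilde{\mathbf Y}$ with $\|\mathbf Y\mathbf Y^T-\tilde{\mathbf Y}\tilde{\mathbf Y}^T\|\le\varepsilon/2$.

Let $\vartheta$ be the largest principal angle between the two subspaces. Aligning their principal vectors gives an orthogonal $\mathbf Q$ with
$$\|\mathbf Y-\tilde{\mathbf Y}\mathbf Q\|=2\sin(\vartheta/2)\le\sqrt2\sin\vartheta\le\varepsilon .$$
We used $\tilde O(k/g)$ products, each costing $\tilde O(n/\eta^2)$, and $\tilde O(nk^2)$ further time. ∎

This proof uses only the sparsifier for the chosen kernel. It therefore also reduces the Gaussian embedding to sparsification at a single bandwidth.

## 8 Proof of Theorem 7

**Part (a).** It suffices to decide, for an integer $t$, whether some red–blue pair has squared distance at most $t$. Binary search then finds the minimum distance, and repeated halving of the two sets finds a pair. The case $t=0$ is solved by sorting.

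For $t\ge1$, use a grid of side $\lfloor\sqrt t\rfloor/\lceil\sqrt d\rceil$. Compare the red points of each cell with the blue points of each cell within distance $\sqrt t$. This gives instances of total size $2^{O(d)}n$. In each one, the red set $R$ and the blue set $B$ are nonempty and have squared diameter at most $t$. We solve each instance by the construction below, using repetition to reduce the failure probability.

Let $\mathbf z^*$ have the largest first coordinate in $R\cup B$. By exchanging the colors, assume that it is blue. Choose a dyadic rational $s>0$ with $s^2\in[t+\frac13,t+\frac23]$, and add the point $\mathbf z=\mathbf z^*+(s,0,\dots,0)$. Every $\mathbf x\in R\cup B$ satisfies
$$\|\mathbf z-\mathbf x\|^2\ge s^2+\|\mathbf z^*-\mathbf x\|^2 .$$

Take two copies of every point, including $\mathbf z$. Let $N\ge6$ be the resulting number of points, and set $\sigma=1/(30N)$. All degrees lie in $[1,N]$. Rescaling the points and the bandwidth makes the coordinates integers.

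Define a set $A$ and a number $a$ according to the answer.

- If a red–blue pair has squared distance at most $t$, let $A$ consist of the two copies of $\mathbf z$, and let $a=t$.
- Otherwise, let $A$ consist of the red points, and let $a=t+\frac23$.

In both cases, $A$ and its complement are each connected by edges of squared length at most $a$. Every edge between them has squared length at least $a+\frac13$. Put $w=\exp(-a/\sigma)$ and $\theta=\exp(-10N)$.

The normalized cut defined by $A$ is at most $N^2w\theta$. Every other bipartition cuts an edge of weight at least $w$, so its normalized cut is at least $w/N^2$. The ratio exceeds $2^N$. An algorithm for the first task must therefore return the bipartition defined by $A$, which reveals the answer.

For the second task, Lemma 8 gives $\lambda_3\ge w/N^3$. Consider the two orthonormal vectors
$$\mathbf D^{1/2}\mathbf 1_A/\sqrt{\mathrm{vol}(A)},\qquad \mathbf D^{1/2}\mathbf 1_{A^c}/\sqrt{\mathrm{vol}(A^c)} .$$
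Each has Rayleigh quotient at most $N^2w\theta$. Thus $\lambda_2\le2N^2w\theta\le\lambda_3/2$, so the promise holds. Each vector also lies within $\sqrt{N^5\theta}$ of the range of $\mathbf Y$. The projector onto their span therefore differs from $\mathbf Y\mathbf Y^T$ by less than $10^{-9}$.

Up to this error, the squared norm of the row of $\mathbf Y$ at a copy of $\mathbf z$ equals the degree of that copy divided by the volume of its side. In the first case this ratio is $1/2$. In the second, the degree is at most $1+N\theta$ and the volume is at least $4$.

The row norm is therefore above $0.70$ in the first case and below $0.51$ in the second. Multiplication by $\mathbf Q$ preserves row norms, so an error of $1/20$ still separates the cases.

**Part (b).** Let $\mathbf x_1,\dots,\mathbf x_n$ be the data points. Give each query $\mathbf y$ a random vector $\boldsymbol\xi_{\mathbf y}\in\{\pm1\}^m$, with $m=O(\log n)$. With high probability, all pairwise inner products of these vectors are at most $m/4$. For a large integer $K$, map
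$$\mathbf x_i\mapsto\big((n+1)\mathbf x_i,\ i,\ \mathbf 0\big),\qquad \mathbf y\mapsto\big((n+1)\mathbf y,\ 0,\ K\boldsymbol\xi_{\mathbf y}\big).$$

Two queries are now at squared distance at least $\frac32K^2m$. The squared distance from $\mathbf y$ to the $i$th data point is
$$K^2m+(n+1)^2\|\mathbf y-\mathbf x_i\|^2+i^2 .$$
Choose $K$, with $O(b+\log nd)$ bits, so that this is always less than $\frac32K^2m$. The smallest squared distance $a_{\mathbf y}$ from $\mathbf y$ to another point is then attained at one of its original nearest neighbors. Since $i^2<(n+1)^2$, the integer $a_{\mathbf y}$ determines the index of that neighbor.

Take $\sigma=1/(10n)$. The diagonal entry of $\mathbf L'$ at $\mathbf y$ lies in
$$\big[\tfrac12\exp(-a_{\mathbf y}/\sigma),\ 3n\exp(-a_{\mathbf y}/\sigma)\big].$$
These intervals are disjoint for distinct integers $a_{\mathbf y}$. The diagonal of $\mathbf L'$ therefore reveals all the nearest neighbors. ∎

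## 9 Concluding remarks

Closest pair searches find single pairs and do no counting. Run on random halves of the data, they nevertheless determine the Laplacian of every kernel graph to relative accuracy. Any faster algorithm for these searches gives faster spectral clustering, and in fixed dimension the converse holds too.

Theorem 7 consists of reductions and is not an unconditional time lower bound. The logarithmic factors in our algorithm are large, we have not tested it experimentally, and Corollary 6 counts exact arithmetic operations. We approximate the embedding and all normalized cuts, but we do not claim that $k$-means returns identical labels on $\mathbf Y$ and $\tilde{\mathbf Y}$. It remains open whether the Gaussian embedding can be computed in closest pair time with only polylogarithmic dependence on $1/\varepsilon$.
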